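# Beyond the finite-width edge of chaos: the stable depth of Gaussian networks with monotone layers

Claude

*Autonomous unpublished manuscript*

## Abstract

On the finite-width edge of chaos the logarithm of the distance between two nearby inputs has no drift, but it still wanders by about $(L/N)^{1/2}$ over $L$ layers of width $N$. We determine how far this can be improved for Gaussian weights and infinitesimally close inputs, when activations and variances may change from layer to layer. The layers are assumed monotone: scaling up the pre-activations never lowers the norm of the output, as for $\tanh$, ReLU and normalised layers. Suppose that at each layer, with high probability, the logarithms of the signal size and of the squared distance are within $A$ and $B$ of their initial values, where $N^{-1/2}\le A\le B$. We prove that the depth is then at most a constant times $NB^2(1+A^2B)$, and that for large $N$ this is attained up to constants. For $L\ge N$, the best spread of the log distance is therefore $(L/N)^{1/3}$ if the signal must stay within a large constant factor, and $(L/N)^{1/5}$ if signal and distance have the same tolerance. Fully connected networks with two increasing activations attain these rates for $L\le N^4$ and $L\le N^6$ respectively. Without monotonicity the bound is false.

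## I. Introduction

A good initialisation should keep two quantities under control at every depth: the size of the signal and the distance between nearby inputs. At infinite width both are preserved on the edge of chaos [1,2]. At finite width each layer multiplies the distance by a random factor, so its logarithm performs a random walk. This has been studied for linear and ReLU networks [3–6], and Kogler, Schwarz and Kittle proved a central limit theorem for the log signal in leaky ReLU networks of fixed width [7]. Caesar [8] computed the drift and variance of the walk to order $1/N$ for general activations, and located the finite-width edge of chaos, where the drift vanishes.

Removing the drift reduces the change in the log distance after $L$ layers from order $L/N$ to order $(L/N)^{1/2}$. The calculations just cited each treat a given activation with the same variances in all hidden layers, and they leave two questions open. Can another choice of activations and variances beat the square root? If so, is there a limit that no choice can pass?

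For monotone layers the answer to both is yes, and we find the limit up to constants. A perturbation has an angular part, perpendicular to the signal, and a radial part, parallel to it. The angular part cannot avoid the random walk. The radial part can, but confining the signal makes it decay, and every replenishment costs a fixed amount of variance. These facts bound the depth at every width, without an expansion in $1/N$. We then construct networks that attain the bound.

## II. Model

### A. Signal and distance

A network of width $N$ and depth $L\ge1$ propagates a signal $h_\ell$ and an infinitesimal perturbation $v_\ell$ by

$$
z_\ell=G_\ell h_\ell\in\mathbb R^N,\qquad h_{\ell+1}=\Phi_\ell(z_\ell),\qquad v_{\ell+1}=\Phi_\ell'(z_\ell)\,G_\ell v_\ell ,
\tag{1}
$$

for $0\le\ell<L$. The $G_\ell$ are independent matrices with independent standard Gaussian entries. Each $\Phi_\ell$ is a deterministic Borel map from $\mathbb R^N$ to a Euclidean space, differentiable almost everywhere.

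The vectors $h_0$ and $v_0$ are non-zero and orthogonal, as for two inputs of equal norm. If the signal vanishes, we set $h$ and $v$ to zero from then on. The signal size and the squared distance are

$$
Q_\ell=|h_\ell|^2,\qquad D_\ell=|v_\ell|^2 .
$$

The quantity $D_\ell$ is also the mean square derivative, along $v_0$, of a standard Gaussian read-out of layer $\ell$.

We call a layer *standard* if

$$
\Phi_\ell(z)=\big(\sigma_{w,\ell}\,\phi_\ell(z)/\sqrt N,\ \sigma_{b,\ell}\big)\in\mathbb R^{N+1},
$$

with $\phi_\ell$ acting on each coordinate. This is a fully connected layer with weight variance $\sigma_{w,\ell}^2/N$ and bias variance $\sigma_{b,\ell}^2$. For such layers, $Q_\ell$ and $D_\ell$ are the variables of Ref. [8] in the limit of small distance.

We call a layer *monotone* if $t\mapsto|\Phi_\ell(tz)|$ is non-decreasing on $t>0$ for every $z$. A standard layer is monotone whenever $\phi_\ell$ is non-decreasing and $\phi_\ell(0)=0$, as for $\tanh$, erf, ReLU and the leaky ReLU. Any layer whose output is normalised to constant length is also monotone. A network is standard, or monotone, if all its layers are.

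### B. Stability

Let $A,B>0$. A network is *$(A,B)$-stable with failure probability $\epsilon$* if, for each $\ell\le L$,

$$
\Pr\Big[\,\big|\ln(Q_\ell/Q_0)\big|\le A\ \text{ and }\ \big|\ln(D_\ell/D_0)\big|\le B\,\Big]\ge1-\epsilon .
\tag{2}
$$

No moments are assumed, so very rare networks play no role. A driftless walk with variance of order $1/N$ per layer stays within $B$ up to a depth of order $NB^2$.

## III. Results

### A. A bound on the depth

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let a network of any width $N$ and depth $L$ be $(A,B)$-stable with failure probability $\epsilon_0$.*

*(i) Whatever its layers, $\min(1,L/N)\le CB^2$.*

*(ii) If it is monotone, then*

$$
L\le CB^2\big[N+(1+NA^2)(1+A+B)\big].
\tag{3}
$$

*In particular, a monotone network with $N^{-1/2}\le A\le B$ satisfies*

$$
L\le C\,NB^2\,(1+A^2B).
\tag{4}
$$

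Part (i) shows that the square root cannot be beaten for $L\le N$. In Eq. (4), the factor $1+A^2B$ is the most that can be gained over the random walk.

The proof is in the Supplemental Material (SM, Secs. S1 and S2) and has three steps.

1. A layer in which the perturbation is mostly angular adds a variance of order $1/N$ or more to the truncated log distance.
2. A layer that feeds the radial part with noise comparable to its size forces a variance of order one or more within about $N$ further layers, whatever those layers are.
3. If no such layer occurs, confinement of the signal contracts the radial part by a constant factor every $O(1+NA^2)$ layers.

So a variance of order one is incurred in every stretch whose length is the bracket in Eq. (3), and only $O(B^2)$ such stretches fit within the tolerance.

The first step is a Gaussian Cramér–Rao inequality, as in Ref. [9]. The third is a quantitative form of the principle that noise makes monotone one-dimensional dynamics contract [10,11].

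The first step also gives an explicit inequality. Let $r_\ell$ be the cosine of the angle between $h_\ell$ and $v_\ell$. For any network in which $\ln D_L$ has finite variance,

$$
\operatorname{Var}\ln D_L\ge\frac2N\sum_{\ell<L}\mathbb E\big[1-r_\ell^2\big].
\tag{5}
$$

The expansion of Ref. [8] has $\mathbb E[r_\ell^2]=O(1/N)$. In that regime no activation can bring the variance per layer below $2/N$, to leading order.

### B. Networks that attain the bound

**Theorem 2.** *There is an absolute $N_0$, and for each $\epsilon>0$ a constant $C_\epsilon$, such that the following hold for $N\ge N_0$, with failure probability $\epsilon$.*

*(i) For $1\le A\le B\le N$, there is a standard $(C_\epsilon A,C_\epsilon B)$-stable network of depth at least $NA^2B^3$. Each of its activations is $z$ or $\operatorname{sgn}(z)|z|^{9/10}$.*

*(ii) For all $N^{-1/2}\le A\le B$, there is a monotone $(C_\epsilon A,C_\epsilon B)$-stable network, not necessarily standard, of depth at least $\frac12NB^2(1+A^2B)$.*

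The network in (i) repeats a cycle of three stages (SM, Sec. S3).

- **Lift.** About $B$ power-law layers enlarge the angular part by a factor exponential in $B$. The logarithm of this factor has bounded variance.
- **Hold.** Linear layers align the perturbation with the signal, after which the two fluctuate together. One power-law layer in about every $NA^2$ pulls the signal back, and the distance with it. This slowly uses up part of the lift, over about $NA^2B$ layers.
- **Reset.** A layer dominated by its bias makes the perturbation angular again. Its weight variance cancels the mean growth over the cycle.

The log distance still performs a random walk, but it takes one step of bounded variance per cycle rather than per $N$ layers.

### C. Three exponents

Fix the failure probability at $\epsilon_0$ and let $L\ge N\ge N_0$. Theorem 1 and the constructions for Theorem 2 give the smallest $B$ over all monotone networks, up to constant factors.

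| Tolerance on the signal | Smallest $B$ | Attained by |
|---|---|---|
| $A\le(N/L)^{1/4}$, with $L\le N^3$ | $(L/N)^{1/2}$ | normalised layers |
| $A$ a large constant | $(L/N)^{1/3}$ | monotone layers, standard if $L\le N^4$ |
| $A=B$ | $(L/N)^{1/5}$ | monotone layers, standard if $L\le N^6$ |

The first row shows when the rate on the finite-width edge of chaos is optimal. The other two show how much is gained by letting the signal fluctuate more.

Up to a logarithm, the last rate needs only one activation, so the gain can come from the variances alone.

**Corollary 3.** *Let $\phi(z)=z$ for $|z|\le1$ and $\phi(z)=\operatorname{sgn}(z)|z|^{9/10}$ otherwise. For $\epsilon>0$ and $N_0\le N\le L\le N^6$, one can choose $Q_0$ and layer-dependent variances so that the standard network with activation $\phi$ is $(R,R)$-stable with failure probability $\epsilon$, where*

$$
R=C_\epsilon\,(L/N)^{1/5}\ln L .
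$$

Monotonicity cannot be dropped from Theorem 1(ii). For large $N$, a non-standard layer that folds the signal size gives a network that is $(2N^{-1/2},C_\epsilon)$-stable at every depth (SM, Sec. S4).

## IV. Discussion

No Gaussian network with monotone layers keeps both signal and distance within constant factors, in the sense of Theorem 1, beyond a depth of order $N$. Beyond that depth, however, zero drift in every layer is not the best design. A tolerance $R\ge1$ on both logarithms allows a depth of order $NR^5$, against $NR^2$ for the random walk.

The results concern infinitesimal distances at initialisation, and we have not optimised the constants. Our networks preserve the length of a perturbation by aligning it with the signal for most of the depth. We do not claim that they preserve angles between inputs or that they train better. Theorem 1 allows all such strategies and limits them too.

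Three cases remain open: standard networks with $L>N^6$, schedules that use only $\tanh$, and non-monotone activations such as GELU, for which only part (i) of Theorem 1 is proved.

## Supplemental Material

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

### S1. Radial and angular parts

We may take $|h_0|=|v_0|=1$, by rescaling $v_0$ and absorbing $|h_0|$ into $\Phi_0$. Put

$$
u_\ell=\ln|h_\ell|,\qquad e_\ell=h_\ell/|h_\ell|,\qquad p_\ell=v_\ell/|h_\ell| .
$$

Let $P_\ell$ be the projection onto $e_\ell^\perp$. The radial and angular parts of the perturbation are $a_\ell=e_\ell\cdot p_\ell$ and $b_\ell=|P_\ell p_\ell|$.

We generate the weights as $G_\ell=\xi_\ell e_\ell^T+\tilde G_\ell P_\ell$, where the vectors $\xi_\ell$ and matrices $\tilde G_\ell$ are independent and standard Gaussian. Given the earlier layers, this $G_\ell$ has the required law. The signal then depends only on the $\xi$'s.

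Let $\mathcal F_\ell$ be generated by *all* the $\xi$'s and by $\tilde G_0,\dots,\tilde G_{\ell-1}$. With $M_\ell=\Phi_\ell'(z_\ell)|h_\ell|/|h_{\ell+1}|$, Eq. (1) becomes

$$
p_{\ell+1}=M_\ell\big(a_\ell\xi_\ell+\tilde G_\ell P_\ell p_\ell\big)=M_\ell\big(a_\ell\xi_\ell+b_\ell g_\ell\big),
\tag{S1}
$$

where $g_\ell\in\mathbb R^N$ is standard Gaussian and independent of $\mathcal F_\ell$. In particular,

$$
a_{\ell+1}=m_\ell a_\ell+b_\ell\,w_\ell\cdot g_\ell,\qquad
w_\ell=M_\ell^Te_{\ell+1},\qquad
m_\ell=\frac{d}{dt}\ln|\Phi_\ell(tz_\ell)|\Big|_{t=1}.
\tag{S2}
$$

A monotone layer has $m_\ell\ge0$. If $h_{\ell+1}=0$, we set $M_\ell=0$, $m_\ell=0$ and $u_{\ell+1}=-\infty$, and choose $e_{\ell+1}$ arbitrarily.

### S2. Proof of Theorem 1

#### S2.1. The variance added by one layer

Choose an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, with $\psi'=1$ on $[-B/2,B/2]$ and $\psi'=0$ outside $[-B,B]$. Extend $\psi$ and $\psi'$ to $-\infty$ by continuity. Define

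$$
H_\ell=\mathbb E\big[\psi(\ln|v_L|)\mid\mathcal F_\ell\big],\qquad
\Theta_\ell=\mathbb E\big[\psi'(\ln|v_L|)\mid\mathcal F_\ell\big],\qquad
V_\ell=\operatorname{Var}(H_{\ell+1}\mid\mathcal F_\ell).
$$

Both $H_\ell$ and $\Theta_\ell$ are martingales. Since $|\psi|\le B$ and the network is stable,

$$
\sum_{\ell<L}\mathbb EV_\ell\le B^2,\qquad \mathbb E[1-\Theta_\ell]\le\epsilon_0 .
\tag{S3}
$$

Fix the $\xi$'s and $\ell<L$. By Eq. (S1), $H_\ell$ and $\Theta_\ell$ are functions of $(a,b)=(a_\ell,b_\ell)$. Moreover $H_{\ell+1}=f(a\xi_\ell+bg_\ell)$ for a bounded function $f$. Thus $H_\ell(a,b)$ is a Gaussian average of $f$, and is smooth for $b>0$.

Put $\pi_\ell=b\,\partial_bH_\ell$, with $\pi_\ell=0$ when $b=0$. Since $v_L$ is linear in $p_\ell$, scaling $(a,b)$ shifts $\ln|v_L|$. Hence

$$
a\,\partial_aH_\ell+\pi_\ell=\Theta_\ell .
\tag{S4}
$$

For $b>0$, differentiating the Gaussian density gives

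$$
\pi_\ell=\mathbb E_g\big[f\,(|g|^2-N)\big],\qquad
a\,\partial_aH_\ell=\frac ab\,\mathbb E_g\big[f\;\xi_\ell\cdot g\big].
$$

The variables $|g|^2-N$ and $\xi_\ell\cdot g$ are centred and uncorrelated, with variances $2N$ and $|\xi_\ell|^2$. By Cauchy–Schwarz,

$$
V_\ell\ge\frac{\pi_\ell^2}{2N},\qquad
V_\ell\ge\frac{\Theta_\ell^2}{2N+|\xi_\ell|^2a_\ell^2/b_\ell^2}.
\tag{S5}
$$

The second bound is read as zero when $b_\ell=0$.

To obtain Eq. (5), note that $\sum\mathbb EV_\ell\le\frac14\operatorname{Var}\ln D_L$ for every $B$, because $\psi$ is 1-Lipschitz. Let $B\to\infty$, so that $\Theta_\ell\to1$ in probability. Since $\xi_\ell$ is independent of $(a_\ell,b_\ell)$, Jensen's inequality lets us replace $|\xi_\ell|^2$ by $N$ in the second bound. The result is at least $(1-r_\ell^2)/(2N)$.

#### S2.2. The cost of feeding the radial part

**Lemma S1.** *Fix the $\xi$'s and $t<L$. Let $p$ be a Gaussian vector, possibly degenerate, whose radial part $a=e_t\cdot p$ satisfies $|\mathbb Ea|\le8\sqrt{\operatorname{Var}a}$. Evaluate $H_t$, $\Theta_t$ and $\pi_t$ at $p$. Then, for every real $x$,*

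$$
\mathbb E\big[(1-\Theta_t)+\pi_t^2+(H_t-x)^2\big]\ge c_0,
$$

*where $c_0>0$ is absolute.*

*Proof.* If $\operatorname{Var}a=0$, then $a=0$, so $\pi_t=\Theta_t$ by Eq. (S4). The claim follows from $1-\Theta_t+\Theta_t^2\ge3/4$.

Otherwise put $\gamma=a/\sqrt{\operatorname{Var}a}$. Gaussian regression gives $p=\gamma q+p'$, where $q$ is fixed and $p'$ is orthogonal to $e_t$ and independent of $\gamma$. Fix $p'$, and choose a half-line, $\gamma>0$ or $\gamma<0$, on which $\gamma\,q\cdot p'\ge0$. On it, all three terms of

$$
b^2=\gamma^2|P_tq|^2+2\gamma\,q\cdot p'+|p'|^2
$$

are non-negative. Therefore either $b$ vanishes identically or $\omega=\gamma\,\partial_\gamma\ln b$ lies in $[0,1]$. In the first case put $\omega=0$.

Let $F(y)$ be the value of $H_t$ at $|\gamma|=e^y$ on this half-line. By Eq. (S4),

$$
F'=\Theta_t-\pi_t(1-\omega)\ge\Theta_t-|\pi_t| .
$$

Multiply by $\theta(y)=6y(1-y)$ and integrate by parts over $[0,1]$:

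$$
1\le\int_0^1\Big[\theta\,\big(1-\Theta_t+|\pi_t|\big)-\theta'\,(F-x)\Big]dy .
$$

Cauchy–Schwarz gives $\int_0^1[(1-\Theta_t)+\pi_t^2+(F-x)^2]\,dy\ge c$. Since $\gamma$ has unit variance and $|\mathbb E\gamma|\le8$, its density is at least $c$ on $1\le|\gamma|\le e$. Averaging over $p'$ completes the proof. ∎

Call layer $s$ *exposed* if

$$
|m_sa_s|\le7\,b_s|w_s| .
$$

This event belongs to $\mathcal F_s$.

**Lemma S2.** *Let $1\le n\le N$ and $s+n<L$. On the event that layer $s$ is exposed,*

$$
\frac{c_0}3\le1-\Theta_s+\frac{3N}{n}\,\mathbb E\Big[\sum_{\ell=s}^{s+n}V_\ell\ \Big|\ \mathcal F_s\Big].
$$

*Proof.* Work conditionally on $\mathcal F_s$. We first show that, for $s<t<L$,

$$
\mathbb E\big[(1-\Theta_t)+\pi_t^2+(H_t-H_s)^2\big]\ge c_0/3 .
\tag{S6}
$$

For $t=s+1$ this follows from Eq. (S2) and Lemma S1.

For $t\ge s+2$, also fix $\tilde G_{s+2},\dots,\tilde G_{t-1}$. Drop the index $s$ from $a,b,m,w,\xi,g$, and put $M^\perp=P_{s+1}M_s$. Then $p_t$ is a fixed linear image of

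$$
(ma+b\,w\cdot g)\,\xi_{s+1}+\tilde G_{s+1}M^\perp(a\xi+bg).
$$

So $p_t$ is Gaussian given either $g$ or $\tilde G_{s+1}$. For a fixed vector $\lambda$, its radial part is

$$
a_t=\rho\,(ma+b\,w\cdot g)+y\cdot M^\perp(a\xi+bg),\qquad
\rho=\lambda\cdot\xi_{s+1},\quad y=\tilde G_{s+1}^T\lambda .
$$

Here $y\sim\mathcal N(0,|\lambda|^2I)$. Put $S_1=|\rho|\,b|w|$ and $S_2=|\lambda|\,|aM^\perp\xi|$. Exposure gives $|\rho ma|\le7S_1$.

*Case $S_2\le S_1$.* Condition on $\tilde G_{s+1}$. The event $|y\cdot aM^\perp\xi|\le S_2$ is symmetric in $y$ and has probability at least $2/3$. On it, the conditional mean of $a_t$ is at most $8S_1$ in modulus. The conditional standard deviation is $b\,|\rho w+(M^\perp)^Ty|$, which is at least $S_1$ for at least one of $\pm y$.

*Case $S_2>S_1$.* Condition on $g$. The event $|w\cdot g|\le|w|$ is symmetric in $g$ and has probability at least $2/3$. On it, the conditional mean is again at most $8S_1$ in modulus. The conditional standard deviation is $|\lambda|\,|M^\perp(a\xi+bg)|$, which is at least $S_2$ for at least one of $\pm g$.

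In both cases Lemma S1 applies, with $x=H_s$, with probability at least $1/3$. This proves Eq. (S6).

Let $W$ be the conditional expectation in the statement, and sum Eq. (S6) over $s<t\le s+n$. The martingale property gives $\mathbb E\Theta_t=\Theta_s$ and $\mathbb E(H_t-H_s)^2\le W$. Equation (S5) gives $\sum_t\mathbb E\pi_t^2\le2NW$. Therefore $nc_0/3\le n(1-\Theta_s)+(2N+n)W$. ∎

#### S2.3. Confinement contracts the radial part

Write $\Pi_{s,t}=m_s\cdots m_{t-1}$ and put $\eta=10^{-4}$. The next lemma is the only place where monotonicity is used.

**Lemma S3.** *Suppose the network is monotone and $\Pr[|u_\ell|>A/2]\le\eta$ for all $\ell$. Let $n=\lceil\eta^{-4}NA^2\rceil$, let $k\ge1$ be an integer, and let $kn\le t\le L$. Then there is a deterministic $s\in[t-kn,t)$ such that*

$$
\Pr\big[\Pi_{s,t}>e^{-k}\big]\le1/10 .
$$

*Proof.* The sequence $u_\ell$ is a Markov chain. For an integrable Borel function $f\ge0$, extended by $f(-\infty)=0$, define

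$$
\mathcal T_{s,t}f(u)=\mathbb E\big[\Pi_{s,t}\,f(u_t)\mid u_s=u\big].
$$

Fix $\xi_s/|\xi_s|$ and the later $\xi$'s. Then $u_t$ is a non-decreasing function of $u_s+\ln|\xi_s|$. Where it is finite, its derivative is almost surely $\Pi_{s,t}$.

Every non-decreasing $F$ satisfies $\int_x^{x'}f(F)F'\le\int_{F(x)}^{F(x')}f$. Hence

$$
\|\mathcal T_{s,t}f\|_1\le\|f\|_1 .
\tag{S7}
$$

Let $\Psi(u)=\int_{-\infty}^uf$. By the same inequality, the Stieltjes derivative of $\Psi(u_t)$ in the variable $\ln|\xi_s|$ dominates $\Pi_{s,t}f(u_t)$. The density of $\ln|\xi_s|$ has logarithmic derivative $N-|\xi_s|^2$. Integration by parts therefore gives

$$
0\le\mathbb E\,\mathcal T_{s,t}f(u_s)\le\mathbb E\big[\Psi(u_t)\,(|\xi_s|^2-N)\big].
$$

The variables $(|\xi_s|^2-N)/\sqrt{2N}$ are centred and orthonormal, and $\operatorname{Var}\Psi(u_t)\le\|f\|_1^2/4$. By Bessel's inequality,

$$
\sum_{s<t}\big(\mathbb E\,\mathcal T_{s,t}f(u_s)\big)^2\le\tfrac12N\|f\|_1^2 .
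$$

So, whenever $t\ge n$, some $s\in[t-n,t)$ satisfies

$$
\mathbb E\,\mathcal T_{s,t}f(u_s)\le\eta^2\|f\|_1/A .
\tag{S8}
$$

We now iterate backwards. Let $I=[-A/2,A/2]$, $t_0=t$ and $f_0=1_I$. Given $t_i$ and $f_i$, choose $t_{i+1}$ by Eq. (S8), and set

$$
\tilde f=\mathcal T_{t_{i+1},t_i}f_i,\qquad
I_{i+1}=\{u\in I:\tilde f(u)\le\eta\|f_i\|_1/A\},\qquad
f_{i+1}=\tilde f\,\big(1_{I_{i+1}}+\eta\,1_{I_{i+1}^c}\big).
$$

Markov's inequality gives $\Pr[u_{t_{i+1}}\notin I_{i+1}]\le2\eta$. Equation (S7) and the definition of $I_{i+1}$ give $\|f_{i+1}\|_1\le2\eta\|f_i\|_1$.

Put $s=t_k$, and let $J$ count the $i\in\{1,\dots,k\}$ with $u_{t_i}\notin I_i$. By the Markov property and Eq. (S8),

$$
\mathbb E\big[\Pi_{s,t}\,\eta^J\,1_I(u_t)\big]=\mathbb Ef_k(u_s)\le(2\eta)^k .
$$

Since $\mathbb EJ\le2\eta k$, we have $\Pr[J>k/2]\le4\eta$. Thus

$$
\Pr[\Pi_{s,t}>e^{-k}]\le\eta+4\eta+(2e\sqrt\eta)^k<1/10 .\qquad∎
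$$

#### S2.4. Summing over the depth

Take $\epsilon_0=\min(\eta,c_0/30)$.

*Part (i).* Layer $0$ is exposed, because $a_0=0$. For $L\ge2$, apply Lemma S2 with $n=\min(N,L-1)$ and take expectations. Equation (S3) then gives $B^2\ge cn/N$. For $L=1$, Eq. (S5) gives $B^2\ge(1-\epsilon_0)^2/(2N)$.

*Part (ii).* Take $n$ as in Lemma S3, and put $k=\lceil A+B+6\rceil$ and $T=kn$. Fix $t$ with $T\le t\le L-N$. Let $E_t$ be the event that some layer in $[t-T,t)$ is exposed.

Apply Lemma S2, with length $N$, at the first such layer. Optional stopping for $\Theta$ and Eq. (S3) give

$$
\Pr[E_t]\le\frac1{10}+C\sum_{\ell=t-T}^{t+N-1}\mathbb EV_\ell .
\tag{S9}
$$

In a layer that is not exposed, Eq. (S2) reads $a_{\ell+1}=m_\ell a_\ell(1+x_\ell)$. Given $\mathcal F_\ell$, the variable $x_\ell$ is centred Gaussian with variance at most $1/49$. For all real $x$,

$$
|1+x|^{1/2}\le1+\tfrac12x-\tfrac18x^2+\tfrac1{16}x^3+2x^4 .
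$$

For $x\ge-1$ this follows from Taylor's theorem, and for $x<-1$ the right side exceeds $|x|$. Consequently $\mathbb E[\,|1+x_\ell|^{1/2}\mid\mathcal F_\ell]\le1$.

Let $s$ be given by Lemma S3, and put $x_\ell=0$ in exposed layers. The following events have the stated failure probabilities.

- $\prod_{s\le\ell<t}|1+x_\ell|\le100$: at most $1/10$, by Markov's inequality for the square root.
- $\Pi_{s,t}\le e^{-k}$: at most $1/10$.
- $0<|p_s|\le e^{A+B}|p_t|$: at most $2\epsilon_0$, by stability.
- $|\xi_t|^2\le20N$ and $\Theta_t\ge1/2$: at most $1/20+2\epsilon_0$.

All four hold with probability at least $7/10$. If they hold and $E_t$ does not, then

$$
|a_t|\le100\,e^{-k}|p_s|\le|p_t|/4 .
$$

So $|a_t|<b_t$, and Eq. (S5) gives $V_t\ge1/(88N)$. Combining this with Eq. (S9),

$$
\frac35\le88N\,\mathbb EV_t+C\sum_{\ell=t-T}^{t+N-1}\mathbb EV_\ell .
$$

Summing over $t$ and using Eq. (S3) gives $L\le C(T+N)(1+B^2)$. This also holds if the range of $t$ is empty.

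If $L\ge N$, part (i) gives $B^2\ge c$, and so $L\le C(T+N)B^2$. If $L<N$, part (i) gives this directly. Since $T\le C(1+NA^2)(1+A+B)$, Eq. (3) follows.

For $N^{-1/2}\le A\le B$ we have $1\le NA^2$ and $A^2\le1+A^2B$, which gives Eq. (4). ∎

### S3. The standard network

#### S3.1. Linear and power-law layers

Put $\alpha=9/10$. A *linear* layer has $\phi(z)=z$ and degree $d=1$. A *power* layer has $\phi(z)=\operatorname{sgn}(z)|z|^\alpha$ and degree $d=\alpha$. Both have zero bias, and $\sigma_w$ is chosen so that $\zeta=\ln|\Phi(\xi)|$ has mean zero.

By homogeneity, $M_\ell=\Phi'(\xi_\ell)/|\Phi(\xi_\ell)|$ and $M_\ell\xi_\ell=d\,e_{\ell+1}$. In complex notation the layer therefore acts as

$$
u\mapsto du+\zeta,\qquad a+\mathrm ib\mapsto d\,(a+bZ),\qquad Z=X+\mathrm iY,
\tag{S10}
$$

where $X=w_\ell\cdot g_\ell/d$ and $Y=|P_{\ell+1}M_\ell g_\ell|/d$. The pair $(\zeta,Z)$ is independent of the earlier layers.

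This is a random affine recursion of the kind studied by Kesten [12]. A sequence of layers, or of blocks of layers, acts in the same way, with $d$ the product of the degrees and

$$
X=\sum_iY_1\cdots Y_{i-1}X_i,\qquad Y=\prod_iY_i .
\tag{S11}
$$

The empty sequence has $Z=\mathrm i$. Power-law activations and layer-dependent variances were studied at infinite width by Yang and Schoenholz [13].

**Lemma S4.** *Let $N\ge N_0$. For both kinds of layer, $\operatorname{Var}\zeta\le C/N$ and $\mathbb Ee^{\lambda\zeta}\le e^{C\lambda^2/N}$ for $|\lambda|\le1$. For a power layer,*

$$
c\le\mathbb E\ln(\alpha Y)\le C,\quad
\operatorname{Var}\ln Y\le\frac CN,\quad
\mathbb EY^{-1/2}\le1-c,\quad
\mathbb E|Z|^{1/2}+\mathbb E|Z/Y|^{1/2}\le C .
$$

*Proof.* Let $j$ index the neurons, and put

$$
y_j=\Big(\frac{\phi(\xi_j)}{\sqrt{\mathbb E\phi^2}},\ \frac{\phi'(\xi_j)g_j}{\sqrt{\mathbb E\phi'^2}}\Big),\qquad
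\Gamma=\frac1N\sum_jy_jy_j^T .
$$

Let $\lambda_-\le\lambda_+$ be the eigenvalues of $\Gamma$. We have $\mathbb E\Gamma=I$. The entries of $y_jy_j^T$ have finite fourth moments, because $\mathbb E|\xi_j|^{-4/5}<\infty$. Hence $\mathbb E\|\Gamma-I\|^4\le C/N^2$.

We also have $\mathbb E\lambda_-^{-4}\le C$. Indeed, the smallest eigenvalue of $y_1y_1^T+y_2y_2^T$ is at least $\det(y_1,y_2)^2/(|y_1|^2+|y_2|^2)$. Given $\xi$, the determinant is centred Gaussian with standard deviation at least $c|\phi(\xi_1)\phi'(\xi_2)|$. So this eigenvalue is below $x$ with probability at most $Cx^c$. For a sum of sufficiently many independent pairs the probability is at most $Cx^5$. Split the neurons into groups of that fixed size, discarding any remainder. Concavity of the smallest eigenvalue and Jensen's inequality then give the claim.

The inequality $\ln^2x\le(x-1)^2/x$ and Cauchy–Schwarz now give $\mathbb E\ln^2\lambda_\pm\le C/N$. Since $2\zeta=\ln\Gamma_{11}-\mathbb E\ln\Gamma_{11}$, they also give $\mathbb E[\zeta^2e^{|\zeta|}]\le C/N$. This proves the statements about $\zeta$.

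For a power layer put $\beta^2=\mathbb E\phi'^2/(\alpha^2\mathbb E\phi^2)=1/(2\alpha-1)$, so that $\alpha^2\beta^2=81/80$. We have $|Z|^2=\beta^2\Gamma_{22}/\Gamma_{11}$ and $Y^2=\beta^2\det\Gamma/\Gamma_{11}^2$. With $\Lambda=\lambda_+/\lambda_-$,

$$
\beta\Lambda^{-1/2}\le Y\le|Z|\le\beta\Lambda^{1/2}.
$$

Here $\mathbb E\Lambda^2\le C$ and $\mathbb E\ln^2\Lambda\le C/N$, so $\mathbb E\Lambda^{1/4}\to1$ as $N\to\infty$. The remaining statements follow, since $\alpha\beta>1$. ∎

**Lemma S5.** *Let $N\ge N_0$. A run of $n$ linear layers has $\mathbb E|Z|^{1/2}\le2$ and $\mathbb EY^{1/2}\le e^{-n/(8N)}$. If a sequence of linear and power layers is entirely linear, or begins with $N$ linear layers, then*

$$
\sup_{x\in\mathbb R}\mathbb E|x+Z|^{-1/2}\le C .
$$

*Proof.* For a linear run, $|Z|=|Jv|/|Jh|$, where $h,v$ are orthonormal and $J$ is a product of Gaussian matrices. Restrict $J$ to the plane of $h$ and $v$. Its leading singular direction makes a uniform angle $\vartheta$ with $h$. Hence $\mathbb E|Z|^{1/2}\le\mathbb E|\cos\vartheta|^{-1/2}<2$.

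A single linear layer has $Z=(\gamma+\mathrm i\chi_{N-1})/\chi_N$, where $\gamma$ is standard Gaussian, the $\chi$'s are chi variables, and all three are independent. In terms of Euler's gamma function,

$$
\mathbb EY^{1/2}=\frac{\Gamma(N/2-1/4)^2}{\Gamma(N/2-1/2)\,\Gamma(N/2)}\le e^{-1/(8N)},
$$

because $(\ln\Gamma)''(x)\ge1/x$. Also $\mathbb EY^{-2}=N/(N-3)$, so runs of at most $N$ layers have $\mathbb EY^{-1/2}\le C$. This proves the last claim for such runs, since $|x+Z|\ge Y$.

For a longer sequence, condition on everything except the first $N$ variables $\gamma$. By Eq. (S11), $X$ is then Gaussian with variance

$$
s^2=\frac1N\sum_{i\le N}(Y_1\cdots Y_{i-1})^2\,\frac N{|\xi_i|^2}.
$$

So the conditional mean of $|x+X|^{-1/2}$ is at most $Cs^{-1/2}$. Jensen's inequality for the average over $i$ gives $\mathbb Es^{-1/2}\le C$. ∎

#### S3.2. Proof of Theorem 2(i)

Let $C_1$ be a large absolute constant, and let $K$ be a large constant depending on $\epsilon$. Below, $c$ and $C$ do not depend on $K$, while $C_K$ may. The network consists of $\lceil B^2\rceil$ copies of the following cycle.

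1. **Lift:** $\lceil KB\rceil$ power layers.
2. **Hold:** $\lceil B\rceil$ repetitions of a run of $n=\lceil C_1NA^2\rceil$ linear layers followed by one power layer, and then $j=\lceil10\ln A\rceil$ further power layers.
3. **Reset:** one layer with $\phi(z)=z$, $\sigma_b=1$ and $\sigma_w=\sigma$, chosen below.

The depth is at least $NA^2B^3$.

*The signal.* Consider any initial segment of the lift and hold, started from a state $(u_*,a_*,b_*)$. By Eq. (S10) it produces

$$
u=du_*+U,\qquad a+\mathrm ib=d\,(a_*+b_*Z),
$$

with $(U,Z)$ independent of the starting state. The variable $U$ is a sum of the $\zeta$'s, each multiplied by $\alpha$ for every later power layer. The squares of the coefficients sum to at most $Cn$. At the end of the hold they sum to at most $C(1+n\alpha^{2j})$, and $\alpha^j\le1/A$. Hence $\mathbb EU=0$ and

$$
\operatorname{Var}U\le CA^2\ \text{ always},\qquad \operatorname{Var}U\le C\ \text{ at the end of the hold}.
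\tag{S12}
$$

*The perturbation.* Let $Z_\uparrow=X_\uparrow+\mathrm iY_\uparrow$ and $Z_h$ belong to the parts of the segment in the lift and in the hold. Then

$$
Z=Y_\uparrow\,(x_\uparrow+Z_h),\qquad x_\uparrow=X_\uparrow/Y_\uparrow .
$$

By Eq. (S11), $x_\uparrow=\sum_i(X_i/Y_i)\prod_{i'>i}Y_{i'}^{-1}$. Subadditivity of the square root and Lemma S4 give $\mathbb E|x_\uparrow|^{1/2}\le C$.

Split the hold into linear runs and single power layers. Each piece has $\mathbb E|Z_i|^{1/2}\le C_0$, for an absolute $C_0\ge2$. Each complete linear run has $\mathbb EY_i^{1/2}\le q=e^{-C_1A^2/8}$. Choose $C_1$ so that $C_0q\le1/2$ for all $A\ge1$. Equation (S11) then gives

$$
\mathbb E|Z_h|^{1/2}\le2C_0\sum_{i\ge0}(C_0q)^i+jC_0^{\,j+1}q\le C .
$$

Lemma S5, applied conditionally on the lift, bounds the negative moments. Altogether,

$$
\mathbb E|x_\uparrow+Z_h|^{\pm1/2}\le C,\qquad \mathbb E|Z|^{-1/2}\le C .
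\tag{S13}
$$

*An ideal cycle.* If $u_*=a_*=0$, the segment changes $\ln|v|$ by $S=U+\ln(d|Z|)$. Explicitly,

$$
S=U+\sum_{\text{lift}}\ln(\alpha Y_i)+n_h\ln\alpha+\ln|x_\uparrow+Z_h| ,
$$

where $n_h\le CB$ counts the power layers of the hold passed so far. Lemma S4 and Eqs. (S12) and (S13) give $\mathbb ES^2\le C_KB^2$ for every segment. At the end of the hold they give, for large $K$,

$$
\mathbb ES_{\rm end}\ge cKB,\qquad \operatorname{Var}S_{\rm end}\le C(1+KB/N)\le C_K .
$$

The last inequality uses $B\le N$.

The reset multiplies $|v|$ by $\sigma\chi_N/\sqrt N$, with $\chi_N$ independent of the earlier layers. Choose $\sigma$ so that

$$
\Delta=S_{\rm end}+\ln(\sigma\chi_N/\sqrt N)
$$

has mean zero. The $\Delta$'s of different cycles are independent, with variance at most $C_K$. For large $K$ we have $\sigma\le\nu^4$, where $\nu=e^{-c'KB}\le1/e$ and $c'>0$ is absolute.

*The actual cycles.* Call a cycle *good* if its end-of-hold values satisfy

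$$
|Z|\ge\nu,\qquad e^U|\xi|/\sqrt N\le1/\nu ,
$$

where $\xi$ belongs to the reset layer. By Eqs. (S12) and (S13), this fails with probability at most $C/(KB)^2$. For large $K$, all cycles are therefore good with probability at least $1-\epsilon/3$.

On that event every cycle starts with $0\le u_*\le\nu^2$ and $|a_*|/b_*\le\nu^2$. This is true of the first cycle. If it is true of one cycle, its reset produces $h=(y,1)$ and $v=(y',0)$ with

$$
|y|=\sigma e^{du_*+U}|\xi|/\sqrt N\le e\nu^3\le\nu^2 .
$$

Then $u=\frac12\ln(1+|y|^2)$ and $|a|/b\le|y|$, so it is true of the next cycle.

With $x_*=a_*/b_*$, the actual change of $\ln|v|$ over a segment is

$$
S+(d-1)u_*+\ln|1+x_*/Z|-\tfrac12\ln(1+x_*^2).
$$

This differs from $S$ by at most $4\nu$ when $|Z|\ge\nu$. For large $K$ these errors sum to at most $1$ over all cycles.

Now fix a layer $\ell$. By Eq. (S13), the unfinished segment before it has $|Z|\ge\nu$ except with probability $C\nu^{1/2}\le\epsilon/3$. Outside the two exceptional events,

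$$
|u_\ell|\le1+|U|,\qquad \big|\ln|v_\ell|\big|\le1+|S|+\Big|\sum\Delta\Big| .
$$

The sum runs over at most $\lceil B^2\rceil$ completed cycles. The two right sides have second moments at most $CA^2$ and $C_KB^2$. Chebyshev's inequality completes the proof. ∎

#### S3.3. Proof of Corollary 3

Take the first $L$ layers of the network above, with $A=B=(L/N)^{1/5}$ and failure probability $\epsilon/2$. Lemma S4 gives $\mathbb Ee^{\pm U/A}\le C$ for every segment.

The pre-activations are $e^{u_\ell}\xi_{\ell,j}$, and $|u_\ell|\le1+|U|$ when all cycles are good. There are at most $L^2$ pre-activations. Put $\rho=C_\epsilon A\ln L$, with $C_\epsilon$ large. By a union bound, with probability at least $1-\epsilon/2$ all of them have modulus in $(e^{-\rho},e^{\rho})$.

Rescale $h_\ell$ and $v_\ell$ by a factor $s_\ell$, equal to $e^{\rho}$ before a power layer and to $e^{-\rho}$ otherwise. For a layer whose activation has degree $d$, this amounts to replacing $\sigma_w$ by $\sigma_ws_{\ell+1}/s_\ell^{\,d}$ and $\sigma_b$ by $s_{\ell+1}\sigma_b$.

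On the event above, each power layer now sees only pre-activations of modulus greater than $1$. Every other layer sees only pre-activations of modulus less than $1$. So the rescaled network agrees with the one that uses $\phi$ in every layer. The rescaling changes the logarithms in Eq. (2) by at most $4\rho$. ∎

### S4. General layers

Write $\omega=z/|z|$.

#### S4.1. Proof of Theorem 2(ii)

*Case $A^2B\le1$.* Use the normalised layer

$$
\Phi(z)=\big(\sqrt{1-\theta}\;\omega,\ \sqrt\theta\;\omega\otimes\omega\big),\qquad
\ln(1+\theta)=\mathbb E\ln\chi_N^2-\mathbb E\ln\chi_{N-1}^2 .
$$

For $N\ge3$ we have $0<\theta<1$. In this network $Q_\ell=1$ and $a_\ell=0$. Each layer multiplies $D_\ell$ by an independent copy of $(1+\theta)\chi_{N-1}^2/\chi_N^2$, whose logarithm is centred with variance at most $C/N$. Chebyshev's inequality gives stability at depth $\lceil NB^2\rceil$.

*Case $A^2B>1$.* Here $B>1$. Put

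$$
\varphi(\omega)=\operatorname{dist}\big(\sqrt N\arccos\omega_1,\ N^{-1/2}\mathbb Z\big).
$$

This function lies between $0$ and $\frac12N^{-1/2}$. Its gradient on the sphere has length $\sqrt N$ almost everywhere. With $d=e^{-1/(NA^2)}$, use the monotone layers

$$
\Phi(z)=\kappa\,|z|^d\,e^{\varphi(\omega)}\big(\cos(\Omega\ln|z|),\ \sin(\Omega\ln|z|)\big).
$$

Choose $\kappa$ so that $u\mapsto du+\zeta$ with $\zeta$ centred. Then $\operatorname{Var}\zeta\le C/N$, and so

$$
\mathbb Eu_\ell^2\le\frac{C}{N(1-d^2)}\le CA^2 .
$$

A layer with $\Omega=0$ maps $(a,b)$ to $(da+bW,\,0)$, where $W=\gamma\sqrt{N+d^2}/\chi_N$. A layer with $\Omega>0$ maps $(a,0)$ to $(da,\,\Omega|a|)$.

Start with one layer with $\Omega=0$, which gives $(a,b)=(W,0)$. Follow it by $\lceil B^2\rceil$ cycles of $T=\lceil NA^2B\rceil$ layers, with $\Omega>0$ only in the first layer of each cycle. Every cycle multiplies $|a|$ by an independent copy of

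$$
d^{\,T-2}\,|d^2+\Omega W| .
$$

The mean logarithm of this factor is continuous in $\Omega$, negative at $\Omega=0$, and tends to infinity with $\Omega$. Choose $\Omega$ so that it vanishes.

The density and the second moment of $W$ are bounded uniformly in $N\ge N_0$. Therefore $\ln|x+W|$ has variance at most $C$ and mean at least $-C$, uniformly in $x$. Since $T\ln(1/d)\le B+1$, it follows that $\ln\Omega\le CB$.

Thus each complete cycle adds to $\ln|p|$ a centred variable of bounded variance. An incomplete cycle adds a variable with second moment at most $CB^2$. Since $\ln|v|=u+\ln|p|$, Chebyshev's inequality gives stability at depth at least $NA^2B^3$. ∎

#### S4.2. A non-monotone layer

Use in every layer the scalar map

$$
\Phi(z)=\exp\Big[\operatorname{dist}\big(\ln|z|,\ N^{-1/2}\mathbb Z\big)+\varphi(\omega)\Big].
$$

Then $0\le u_\ell\le N^{-1/2}$. After the first layer, $b=0$ and $a=\gamma\sqrt{N+1}/\chi_N$. Every later layer has $m_\ell=\pm1$, so $|a|$ never changes again. The network is $(2N^{-1/2},C_\epsilon)$-stable at every depth.
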